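\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dW}[2]{d_{\mathrm{W}}(\mathcal{L}(#1),\mathcal{L}(#2))}

\begin{document}

\title{A Transform Identity for the Single Server Queue\\ in Heavy Traffic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\vspace{-12mm}

\begin{abstract}
Using Stein's method, Gaunt and Walton bounded the Wasserstein distance between the exponential distribution and the scaled stationary waiting time of an M/G/1 queue whose service time has a finite third moment. They also showed that their rate is optimal. We give a short proof of their theorem, with the same constants, in which both the upper bound and its optimality are read off from one factorisation of a difference of Laplace transforms. The argument also gives their G/G/1 bound in terms of ladder heights.
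\end{abstract}

\noindent{\bf AMS 2020 Subject Classification:} Primary 60K25; Secondary 60E10; 60F05

\section{Introduction}

As the load on a single server queue approaches one, its rescaled stationary waiting time becomes approximately exponential. This is the heavy traffic theorem of Kingman \cite{kingman}. The waiting time is a geometric convolution, meaning a sum of IID terms whose number is geometric, so the result is a close relative of R\'enyi's exponential limit theorem for such sums \cite{renyi}.

The error in R\'enyi's theorem has been studied extensively. Brown \cite{brown} bounded it in the Kolmogorov metric, and Kalashnikov \cite{kalashnikov} treats several metrics, including the Wasserstein metric. Pek\"oz and R\"ollin \cite{pr} approached the problem through Stein's method and the equilibrium coupling; see also Ross \cite{ross}, and Shevtsova and Tselishchev \cite{st} and Bulinski and Slepov \cite{bs} for summands of either sign. Gaunt and Walton \cite{gw} used Stein's method to obtain explicit Wasserstein bounds of optimal order for the M/G/1 and G/G/1 queues. Later applications of the method to these queues include Braverman and Scully \cite{brs}, on general primitives, and Chatterjee, Maguluri and Mukherjee \cite{cmm}, on higher-order approximation. Our purpose is to give a simpler proof of the results of \cite{gw}.

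Take an M/G/1 queue with arrival rate $\lambda$, service time $S$, load $\rho=\lambda\E[S]$ and stationary waiting time $W$. Throughout, $Z$ has the $\mathrm{Exp}(1)$ distribution. The Wasserstein distance between the laws of non-negative integrable random variables $U$ and $U'$ is
\[
\dW{U}{U'}=\sup_{h\in\mathrm{Lip}(1)}|\E[h(U)]-\E[h(U')]|,
\]
where $\mathrm{Lip}(1)$ is the class of real $1$-Lipschitz functions on $[0,\infty)$. The following is Theorem 1.1 of \cite{gw}, with its optimality assertion strengthened to an explicit lower bound.

\begin{theorem}\label{thm:mg1}
Suppose that $0<\rho<1$ and $\E[S^3]<\infty$, and put
\[
\hat W=\frac{2\E[S]}{\E[S^2]}(1-\rho)W,\qquad \widetilde W=\frac{\hat W}{\rho},\qquad
\kappa=\frac{4\E[S^3]\E[S]}{3(\E[S^2])^2}.
\]
Then
\begin{equation}\label{eq:mg1a}
\frac{1-\rho}{8}\le \dW{\widetilde W}{Z}\le \kappa\,\frac{1-\rho}{\rho}
\end{equation}
and
\begin{equation}\label{eq:mg1b}
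1-\rho\le \dW{\hat W}{Z}\le(1+\kappa)(1-\rho).
\end{equation}
In particular, for each such service distribution, both distances are of exact order $1-\rho$ as $\rho\to1$.
\end{theorem}

The shortest earlier proofs known to us are the two in \cite{gw}. Each solves the Stein equation and quotes from \cite{pr} a bound on the third derivative of the solution. One then constructs and verifies an equilibrium coupling, while the other Taylor expands the generator of the workload process. Optimality requires a separate asymptotic expansion of a characteristic function.

We replace these steps by a line of algebra. Write $\phi_U(s)=\E[\e^{-sU}]$ for $s>0$. The Pollaczek--Khinchine formula can be rearranged as $1/\phi_{\widetilde W}(s)=1+s\phi_V(s)$, where $V\ge0$ is a random variable with mean $\kappa(1-\rho)/(2\rho)$. Since $1/\phi_Z(s)=1+s$, it follows that
\begin{equation}\label{eq:idea}
\phi_{\widetilde W}-\phi_Z=\phi_{\widetilde W}\,(1-\phi_V)(1-\phi_Z).
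\end{equation}
Thus $\E[h(\widetilde W)]-\E[h(Z)]$ is an expected second difference of $h$, with steps $V$ and $Z$. For $h\in\mathrm{Lip}(1)$ it is at most $2\E[V]$ in absolute value, which is the upper bound in \eqref{eq:mg1a}. Evaluating \eqref{eq:idea} at $s=1$ leads to the lower bound.

The algebra in \eqref{eq:idea} is an instance of the resolvent identity, and related convolution formulas are used to compare ruin probabilities; see, for example, the proof of Lemma 1 in Makhlouf \cite{makhlouf}. The variable $V$ is also familiar: it is the increment in the equilibrium coupling of \cite{gw}, which builds on \cite{brown,pr}. Remark \ref{rem:stein} explains the correspondence. Our contribution is the observation that \eqref{eq:idea} gives the Wasserstein estimates directly, and in both directions.

The same argument yields Theorem 1.2 of \cite{gw}. The ladder quantities in its statement are defined in Section \ref{sec:queues}.

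\begin{theorem}\label{thm:gg1}
Let $W$ be the stationary waiting time of a stable G/G/1 queue with ladder probability $\eta\in(0,1)$ and ladder height $Y_1$, where $\E[Y_1^2]<\infty$. Put $\widetilde W=\frac{1-\eta}{\eta\E[Y_1]}W$. Then
\begin{equation}\label{eq:gg1}
\frac{1-\eta}{8}\le\dW{\widetilde W}{Z}\le\frac{\E[Y_1^2]}{(\E[Y_1])^2}\,\frac{1-\eta}{\eta}.
\end{equation}
\end{theorem}

The optimality argument in \cite{gw} keeps the law of the summands fixed, whereas the law of $Y_1$ usually changes with the load. The lower bound in \eqref{eq:gg1} does not involve this law, so it rules out a rate $o(1-\eta)$ along every such family of queues.

Section \ref{sec:queues} records the classical formulas for the waiting time transforms. In Section \ref{sec:fact} we prove the factorisation and the bounds that follow from it, and in Section \ref{sec:geom} we apply them to geometric convolutions. Theorems \ref{thm:mg1} and \ref{thm:gg1} are deduced in Section \ref{sec:proofs}.

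\section{Transforms for the M/G/1 and G/G/1 queues}\label{sec:queues}

The facts in this section are standard; see Asmussen \cite{asmussen}, Chapters VIII and X. For $Y\ge0$ with $0<\E[Y]<\infty$, let $Y^e$ have the density $\PP(Y>x)/\E[Y]$, $x\geq 0$. Integrating $\e^{-sx}$ and $x^k$ against this density gives, by Fubini's theorem,
\begin{equation}\label{eq:eq}
1-\phi_Y(s)=s\,\E[Y]\,\phi_{Y^e}(s),\qquad
\E[(Y^e)^k]=\frac{\E[Y^{k+1}]}{(k+1)\E[Y]},\quad k\ge1.
\end{equation}

In a stable G/G/1 queue, $W$ is distributed as the maximum of a random walk started at zero, each step being a service time minus an inter-arrival time. Let $\eta$ be the probability that the walk ever becomes strictly positive. Let $Y_1$ be distributed as its first strictly positive value, given that there is one. Splitting the walk at its successive records shows that $W$ is a geometric convolution:
\begin{equation}\label{eq:geom}
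\phi_W(s)=\sum_{n=0}^\infty(1-q)q^n\phi_Y(s)^n=\frac{1-q}{1-q\,\phi_Y(s)},
\end{equation}
with $q=\eta$ and $Y=Y_1$.

For the M/G/1 queue, the Pollaczek--Khinchine formula states that \eqref{eq:geom} holds with
\begin{equation}\label{eq:pk}
q=\rho,\qquad Y=S^e.
\end{equation}
We need nothing else about the queues. These representations are also the starting point of the coupling proof in \cite{gw}.

\section{A transform identity for exponential approximation}\label{sec:exp}

The one outside result used in this section is that a finite measure on $[0,\infty)$ is determined by its Laplace transform on $(0,\infty)$; see Feller \cite{feller}, Section XIII.1.

\subsection{The factorisation}\label{sec:fact}

\begin{lemma}\label{lem:main}
Let $X$ and $V$ be non-negative random variables such that $1/\phi_X(s)=1+s\phi_V(s)$ for all $s>0$. Then $\E[X]=1$ and
\begin{equation}\label{eq:two}
\tfrac14\,\E[1-\e^{-V}]\le\dW{X}{Z}\le2\,\E[1-\e^{-V}]\le 2\,\E[V].
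\end{equation}
\end{lemma}

\begin{proof}
Letting $s\downarrow0$ in $(1-\phi_X(s))/s=\phi_X(s)\phi_V(s)$ gives $\E[X]=1$. Since $1/\phi_Z-1/\phi_X=s(1-\phi_V)$ and $s\phi_Z=1-\phi_Z$, we have
\begin{equation}\label{eq:fact}
\phi_X-\phi_Z=\phi_X(1-\phi_V)(1-\phi_Z).
\end{equation}
Take $X$, $V$ and $Z$ independent. On multiplying out \eqref{eq:fact}, uniqueness of Laplace transforms gives $\LL(Z)+\LL(X+V+Z)=\LL(X+V)+\LL(X+Z)$. Hence, for bounded $h\in\mathrm{Lip}(1)$,
\begin{equation}\label{eq:diff}
\E[h(X)]-\E[h(Z)]=\E\big[h(X)-h(X+V)-h(X+Z)+h(X+V+Z)\big].
\end{equation}
Pairing the four terms in the two possible ways shows that their sum is at most $2\min(V,Z)$ in absolute value. So \eqref{eq:diff} extends to every $h\in\mathrm{Lip}(1)$, by dominated convergence applied to $h(\min(x,n))$. The upper bounds follow, because $\E[\min(v,Z)]=1-\e^{-v}\le v$ for $v\ge0$.

For the lower bound, note that $x\mapsto\e^{-x}$ lies in $\mathrm{Lip}(1)$ and that $\phi_X(1)\ge\frac12=\phi_Z(1)$. By \eqref{eq:fact} at $s=1$,
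\[
\dW{X}{Z}\ge\phi_X(1)-\phi_Z(1)\ge\tfrac14\big(1-\phi_V(1)\big).\qedhere
\]
\end{proof}

\subsection{Geometric convolutions}\label{sec:geom}

The upper bound in the next theorem is that of Theorem 3.1 of \cite{gw}.

\begin{theorem}\label{thm:geom}
Let $W$ have the transform \eqref{eq:geom}, where $0<q<1$, $Y\ge0$ and $0<\E[Y]<\infty$. Put $\delta=\frac{1-q}{q\E[Y]}$. Then $\E[\delta W]=1$ and
\begin{equation}\label{eq:geombound}
\frac{1-q}{8}\le\dW{\delta W}{Z}\le\frac{\E[Y^2]}{(\E[Y])^2}\,\frac{1-q}{q},
\end{equation}
where the right-hand side is allowed to be infinite.
\end{theorem}

\begin{proof}
By \eqref{eq:geom} and \eqref{eq:eq},
\[
\frac{1}{\phi_W(\delta s)}=1+\frac{q}{1-q}\big(1-\phi_Y(\delta s)\big)=1+s\,\phi_{Y^e}(\delta s).
\]
So Lemma \ref{lem:main} applies with $X=\delta W$ and $V=\delta Y^e$. It gives the mean and the upper bound, since $2\E[V]=\delta\,\E[Y^2]/\E[Y]$.

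For the lower bound, put $a=\delta\E[Y]=(1-q)/q$. Then
\[
\phi_V(1)=\frac{1-\E[\e^{-\delta Y}]}{a}\le\frac{1-\e^{-a}}{a}\le\frac{2}{2+a}=\frac{2q}{1+q}.
\]
The first inequality is Jensen's, and the second is a rearrangement of $\tanh(a/2)\le a/2$. Thus $\E[1-\e^{-V}]\ge(1-q)/(1+q)\ge(1-q)/2$, and \eqref{eq:two} finishes the proof.
\end{proof}

\section{Approximation of the waiting time distributions by the transform approach}\label{sec:proofs}

\noindent{\bf Proof of Theorem \ref{thm:mg1}.}
By \eqref{eq:pk}, Theorem \ref{thm:geom} applies with $q=\rho$ and $Y=S^e$. From \eqref{eq:eq},
\[
\E[Y]=\frac{\E[S^2]}{2\E[S]},\qquad \E[Y^2]=\frac{\E[S^3]}{3\E[S]}.
\]
Hence $\delta W=\widetilde W$ and $\E[Y^2]/(\E[Y])^2=\kappa$, so \eqref{eq:geombound} is \eqref{eq:mg1a}.

We pass to $\hat W=\rho\widetilde W$ as in \cite{gw}. The triangle inequality and scaling give
\[
\dW{\hat W}{Z}\le\rho\,\dW{\widetilde W}{Z}+\E|\rho Z-Z|\le(\kappa+1)(1-\rho).
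\]
As $\E[\hat W]=\rho$, the test function $h(x)=x$ gives $\dW{\hat W}{Z}\ge1-\rho$. This proves \eqref{eq:mg1b}. \hfill$\Box$

\vspace{3mm}

\noindent{\bf Proof of Theorem \ref{thm:gg1}.}
Take $q=\eta$ and $Y=Y_1$ in Theorem \ref{thm:geom}. \hfill$\Box$

\vspace{3mm}

We end with two remarks, neither of which is needed above.

\begin{remark}\label{rem:stein}
The solution of the Stein equation used in \cite{gw} satisfies $f_h''(x)=h(x)-\E[h(x+Z)]$, and the hypothesis of Lemma \ref{lem:main} implies that $X+V$ has the law of $X^e$. The right-hand side of \eqref{eq:diff} therefore equals $\E[f_h''(X)-f_h''(X^e)]$, the quantity estimated in the equilibrium coupling approach of \cite{pr,gw}. This is why the constants agree.
\end{remark}

\begin{remark}
The third moment in Theorem \ref{thm:mg1} is necessary for the rate. Fix $S$ with $0<\E[S^2]<\infty$, put $Y=S^e$, and let $\rho\uparrow1$ by increasing $\lambda$, so that $\delta$ is of exact order $1-\rho$. By \eqref{eq:two}, $\dW{\widetilde W}{Z}$ lies between $\frac14$ and $2$ times $\E[1-\e^{-\delta Y^e}]$. By monotone convergence,
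\[
\delta^{-1}\E[1-\e^{-\delta Y^e}]\longrightarrow\E[Y^e]=\frac{\E[S^3]}{3\E[S^2]}\in(0,\infty].
\]
So $\dW{\widetilde W}{Z}=O(1-\rho)$ if and only if $\E[S^3]<\infty$.
\end{remark}

\begin{thebibliography}{99}
\small
\setlength{\itemsep}{0pt}

\bibitem{asmussen} Asmussen, S. \emph{Applied Probability and Queues}, 2nd ed. Springer, New York, 2003.

\bibitem{brs} Braverman, A. and Scully, Z. Diffusion approximation error for queueing systems with general primitives. arXiv:2407.12716, 2024.

\bibitem{brown} Brown, M. Error bounds for exponential approximations of geometric convolutions. \emph{Ann. Probab.} {\bf 18} (1990), 1388--1402.

\bibitem{bs} Bulinski, A. and Slepov, N. Sharp estimates for proximity of geometric and related sums distributions to limit laws. \emph{Mathematics} {\bf 10} (2022), 4747.

\bibitem{cmm} Chatterjee, B., Maguluri, S. T. and Mukherjee, D. Higher-order approximations of sojourn times in M/G/1 queues via Stein's method. arXiv:2601.12197, 2026.

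\bibitem{feller} Feller, W. \emph{An Introduction to Probability Theory and Its Applications}, Vol. II, 2nd ed. Wiley, New York, 1971.

\bibitem{gw} Gaunt, R. E. and Walton, N. Stein's method for the single server queue in heavy traffic. \emph{Statist. Probab. Lett.} {\bf 156} (2020), 108566. arXiv:1805.08003.

\bibitem{kalashnikov} Kalashnikov, V. V. \emph{Geometric Sums: Bounds for Rare Events with Applications}. Kluwer, Dordrecht, 1997.

\bibitem{kingman} Kingman, J. F. C. The single server queue in heavy traffic. \emph{Proc. Cambridge Philos. Soc.} {\bf 57} (1961), 902--904.

\bibitem{makhlouf} Makhlouf, A. Error estimates for De Vylder type approximations in ruin theory. arXiv:1709.00326, 2017.

\bibitem{pr} Pek\"oz, E. A. and R\"ollin, A. New rates for exponential approximation and the theorems of R\'enyi and Yaglom. \emph{Ann. Probab.} {\bf 39} (2011), 587--608.

\bibitem{renyi} R\'enyi, A. A characterization of Poisson processes. \emph{Magyar Tud. Akad. Mat. Kutat\'o Int. K\"ozl.} {\bf 1} (1956), 519--527.

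\bibitem{ross} Ross, N. Fundamentals of Stein's method. \emph{Probab. Surv.} {\bf 8} (2011), 210--293.

\bibitem{st} Shevtsova, I. and Tselishchev, M. A generalized equilibrium transform with application to error bounds in the R\'enyi theorem with no support constraints. \emph{Mathematics} {\bf 8} (2020), 577.

\end{thebibliography}

\end{document}
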